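# Trading Places with Fienberg: A Short Privacy Proof for the Lazy Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lazy-Fienberg Protocol of Dwork and Ullman, an analyst chooses a statistic by examining one slice of a dataset, and $k$ verifiers vote on the choice using the other slices. We give a short, self-contained proof of their privacy theorem. If the verifiers are picky and the random split treats the slices symmetrically, the protocol is $(2\varepsilon,\delta)$-differentially private with respect to replacing one record. The proof exchanges two slices and applies Markov's inequality. It uses no majority argument, and it works for every $k\ge1$ and every release threshold of at least $\ln(1/\delta)/\varepsilon$.

*Key words and phrases:* differential privacy; sample and aggregate; the Fienberg problem.

## 1. Introduction

Differential privacy [3] limits the influence that one person's record can have on what is published. When an analyst looks at raw data, that influence extends to the decision about which statistic to publish, and adding noise to the statistic does nothing to hide the decision. Dwork and Ullman [4] named the task of making this decision private the *Fienberg Problem*.

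Their solutions build on *Sample and Aggregate* [7], which ordinarily runs the analyst once on each of many slices of the data. Their *Lazy-Fienberg Protocol* runs him only once. Fienberg proposes a statistic from one slice, verifiers check it on the others, and it is released if a noisy count of their approvals is high enough. The verifiers must be *picky*: each may approve only what Fienberg would have proposed from that verifier's slice.

**The Statement to Be Proved.** Theorem 4.1 of [4] asserts that, for some absolute constant $C$, the protocol is $(C\varepsilon,C\delta)$-differentially private whenever it has $k\ge C\log(1/\delta)/\varepsilon$ picky verifiers. We prove $(2\varepsilon,\delta)$-differential privacy for any $k\ge 1$ picky verifiers, which gives that theorem with $C=2$. As in [4], the analyst is arbitrary, the verifiers may all be different, and adjacent datasets have the same size. We take a "random split" to mean any split that treats the slices symmetrically.

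The difficulty arises when the changed record lands in Fienberg's own slice, where it can alter his proposal completely. Our observation is that any verifier who approves the proposal could have traded slices with Fienberg. He would then have made the same proposal without seeing the changed record, and would have lost at most one vote. A proposal with many approvals therefore has many equally likely ways to arise without that record's help.

**Earlier Work.** The only previous argument we know for the theorem is the sketch in [4]. It takes $k$ large enough that the noise rarely exceeds $k/6$, deduces that a release needs a strict majority, and shows that at most one statistic can have such a majority. It then divides into cases according to the location of the changed record. We keep that division, along with its treatment of a change in a verifier's slice and of the empty output $\perp$. We discard the three preliminary steps. The trade that replaces them also supplies a bound that the sketch leaves out, on the probability of *releasing* a statistic when the change is in Fienberg's slice (see Section 3.2).

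Noisy thresholds are a familiar tool [2, 5]. The idea that a well-supported value hardly depends on any one supporter underlies analyses of privacy by sampling, such as [1], and our trade is an instance of the standard switching method of counting. More recent work on privately evaluating black-box functions [6, 8] studies different mechanisms, which evaluate the function on many subsets of the data.

## 2. Technical Background

Two datasets $x,x'\in\mathcal U^n$ are *adjacent* if they differ in one position. Throughout, $\varepsilon>0$ and $0<\delta<1$.

**Definition 2.1** (Differential Privacy [3]). A protocol $\Pi$ is $(\varepsilon,\delta)$-*differentially private* if
$$\Pr[\Pi(x)\in S]\le e^\varepsilon\Pr[\Pi(x')\in S]+\delta$$
for every adjacent pair $x,x'$ and every set $S$ of outputs.

Let $L$ have the Laplace density $\frac\varepsilon2e^{-\varepsilon|z|}$. We need two facts about it:
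$$\Pr[a+L\in A]\le e^\varepsilon\Pr[b+L\in A]\qquad\text{for } |a-b|\le1 \text{ and measurable } A\subseteq\mathbb R,\tag{1}$$
$$\Pr[L>s]\le\tfrac12e^{-\varepsilon s}\qquad\text{for every real } s.\tag{2}$$
The first holds because a shift by at most one changes the density by a factor of at most $e^\varepsilon$. The second holds because the density is at most $\frac\varepsilon2e^{-\varepsilon z}$.

**Definition 2.2** (Random Split). A *random split* assigns the $n$ positions to slices $0,1,\dots,k$, independently of the data, with a distribution that is unchanged by permuting the slice labels.

For example, each position may choose a slice independently and uniformly. Or the assignment may be uniform among those whose slice sizes are as equal as possible.

## 3. Interchangeable Fienberg

Let $\mathcal T$ be the set of statistics, with $\perp\notin\mathcal T$. Fienberg is a function $\mathcal F:\mathcal U^*\to\mathcal T$, and the verifiers are functions $\mathcal V_1,\dots,\mathcal V_k:\mathcal U^*\times\mathcal T\to\{0,1\}$, where $k\ge1$. (Section 3.1 allows them to toss coins.) We assume that the verifiers are *picky*:
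$$\mathcal V_j(z,t)=1\quad\Longrightarrow\quad\mathcal F(z)=t.$$
The Lazy-Fienberg Protocol with threshold $\tau$ runs as follows.

1. Halt with output $\perp$ with probability $q=\frac1{(k+1)\varepsilon}$.
2. Apply a random split to $x$, obtaining slices $x_0,\dots,x_k$.
3. Compute the proposal $t=\mathcal F(x_0)$ and $\mathrm{count}=\sum_{j=1}^k\mathcal V_j(x_j,t)$.
4. Release $t$ if $\mathrm{count}+L>\tau$, and output $\perp$ otherwise.

Dwork and Ullman take $\tau=2k/3+\ln(1/\delta)/\varepsilon$. We assume only that $\tau\ge\ln(1/\delta)/\varepsilon$. If $q\ge1$, the protocol always halts in the first step and is trivially private, so let $q<1$.

**Privacy.** Fix adjacent $x,x'$ and a set $S$ of outputs. Draw the split and the noise in advance, so that the votes are defined even if the protocol halts early. Let $Y,Y'$ be the outputs on $x,x'$, and let $i$ be the slice containing the changed position. By symmetry, $\Pr[i=0]=\frac1{k+1}$.

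For a fixed split with $i\ne0$, the two datasets yield the same proposal, and their counts differ by at most one. Hence (1) gives
$$\Pr[Y\in S,\ i\ne0]\le e^\varepsilon\Pr[Y'\in S].\tag{3}$$
For the remaining event $B=\{Y\in S,\ i=0\}$, we claim that
$$\Pr[B]\le\varepsilon e^\varepsilon\Pr[Y'\in S]+\delta.\tag{4}$$
If $\perp\in S$, this is immediate, since $\Pr[B]\le\frac1{k+1}=\varepsilon q\le\varepsilon\Pr[Y'\in S]$.

Suppose then that $\perp\notin S$, and fix $j\ge1$. Take a split with $i=0$ in which verifier $j$ accepts on input $x$. *Exchange slices $0$ and $j$, and run the protocol on $x'$.* Fienberg now holds $x_j$, so by pickiness he makes the same proposal. Every verifier other than $j$ sees the same slice and proposal as before, so the count changes by at most one. By (1), the proposal is released with at least $e^{-\varepsilon}$ times its former probability. The exchange is a probability-preserving bijection from splits with $i=0$ to splits with $i=j$, and therefore
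$$\Pr[B,\ \text{verifier } j\text{ accepts}]\le e^\varepsilon\Pr[Y'\in S,\ i=j].\tag{5}$$

Summing over $j$ gives $\mathbb E[\mathrm{count}\cdot\mathbf 1_B]\le e^\varepsilon\Pr[Y'\in S]$, where the count is the one on input $x$. By Markov's inequality,
$$\Pr[B,\ \mathrm{count}\ge1/\varepsilon]\le\varepsilon e^\varepsilon\Pr[Y'\in S].$$
For $B$ to occur with a smaller count, we need both $i=0$ and $L>\tau-1/\varepsilon$. By independence and (2), this has probability at most $\frac1{k+1}\cdot\frac{e\delta}2\le\delta$. This proves (4).

Adding (3) and (4), and using $1+\varepsilon\le e^\varepsilon$, we obtain $\Pr[Y\in S]\le e^{2\varepsilon}\Pr[Y'\in S]+\delta$. This completes the proof of the following theorem.

**Theorem 3.1.** *Let $\varepsilon>0$ and $0<\delta<1$. With $k\ge1$ picky verifiers, a random split as in Definition 2.2, and any threshold $\tau\ge\ln(1/\delta)/\varepsilon$, the Lazy-Fienberg Protocol is $(2\varepsilon,\delta)$-differentially private. In particular, Theorem 4.1 of [4] holds with $C=2$.* ∎

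### 3.1. Fienberg with Coins

The theorem remains true if Fienberg and the verifiers use independent random coins, with pickiness read as
$$\Pr[\mathcal V_j(z,t)=1]\le\Pr[\mathcal F(z)=t]\qquad\text{for all } j,z,t.$$
This includes a verifier who reruns Fienberg and compares answers.

For (3), fix the coins along with the split. The only other step to check is (5). Fix a split with $i=0$ and a statistic $t\in S$, and let $N=\sum_{\ell\ne j}\mathcal V_\ell(x_\ell,t)$ count the other verifiers' votes for $t$. The probability that $Y=t$ and verifier $j$ accepts is
$$\begin{aligned}&(1-q)\Pr[\mathcal F(x_0)=t]\,\Pr[\mathcal V_j(x_j,t)=1]\,\Pr[N+1+L>\tau]\\&\qquad\le e^\varepsilon(1-q)\Pr[\mathcal F(x_j)=t]\,\Pr[N+L>\tau].\end{aligned}$$
The right side is at most $e^\varepsilon$ times the probability that $Y'=t$ under the exchanged split. Verifier $j$ can accept only the countably many $t$ with $\Pr[\mathcal F(x_j)=t]>0$. Summing over those in $S$, and then averaging over splits, gives (5).

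### 3.2. Why Trade?

The following example is not part of the proof. It shows that the majority argument cannot be completed using only $\Pr[i=0]=\frac1{k+1}$, which is the one property of the split invoked in the sketch in [4].

Let $x=(0,1,\dots,k)$, and obtain $x'$ by replacing $0$ with an outlier $\mathbf o$. Split by a random rotation: for a uniform $r\in\{0,\dots,k\}$, position $m\in\{0,\dots,k\}$ goes to slice $m+r \bmod (k+1)$. Every record lands in a uniformly random slice, but for $k\ge2$ this split does not satisfy Definition 2.2. Let Fienberg propose $t$ unless he sees $\mathbf o$, in which case he proposes something else. Let verifier $j$ accept only the proposal $t$, and only on the slice $\{j\}$. These verifiers are picky.

Take $\varepsilon=1$ and $k=\lceil K\ln(1/\delta)\rceil$ for any constant $K\ge3$. The threshold of [4] is then at most $k$. On $x$, the rotation $r=0$ earns $k$ votes, so $t$ is released with probability at least $\frac{1-q}{2(k+1)}\ge\frac1{4(k+1)}$. On $x'$, the proposal $t$ never earns a vote, so it is released with probability at most $\delta$. As $\delta\to0$, this violates $(C,C\delta)$-differential privacy for every constant $C$.

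Any proof must therefore use something more about the split. Ours uses its invariance under trades, and that makes the majority argument unnecessary.

## 4. Conclusions

Each part of the Lazy-Fienberg Protocol has a simple role in the proof. The noise hides one vote, and the initial halt hides a failure caused by the changed record. The threshold suppresses proposals with fewer than $1/\varepsilon$ supporters. For the other proposals, pickiness and the random split let any supporter's slice stand in for Fienberg's.

Agreement among most of the verifiers plays no part in privacy. The term $2k/3$ can thus be dropped from the threshold, which only increases the chance that a proposal is released. The question in [4] of when a picky verifier can do less work than the analyst is not addressed here.
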